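\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}

\title{The Regret of Learning Mutual Information Optimal Control\\ of Linear Systems at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularization toward a fixed reference policy is known to permit polylogarithmic regret in reinforcement learning. Mutual information regularization also optimizes the reference policy (the prior), and the optimal prior may discard input directions. We determine what this costs when the dynamics are unknown. For the linear-quadratic problem with Gaussian priors, we find the exponent of the local minimax regret over $N$ episodes for every system at every temperature. One optimistic algorithm attains all these exponents. Polylogarithmic regret is possible if and only if the optimal solution is unique and nondegenerate and each of its covariance matrices is positive definite or zero. Otherwise, every learner suffers regret of order at least $N^{1/3}$. Up to logarithmic factors, the regret is $N^{1/3}$ at nondegenerate transitions of single-input systems, and it is $\sqrt N$ whenever an optimal covariance matrix is singular and nonzero. As a consequence, every system that benefits from feedback has a temperature at which polynomial regret is unavoidable. With a fixed prior, this never happens.
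\end{abstract}

\section{Introduction}

Mutual information regularization penalizes the Kullback--Leibler (KL) divergence of a policy from a state-independent prior and optimizes the two together. It has been proposed as a refinement of maximum entropy reinforcement learning (RL) \cite{grau,leibfried} and as a means of protecting the state from an eavesdropper \cite{cundy}. Enami and Kashima \cite{ek} analyzed the resulting mutual information optimal control problem (MIOCP) for known linear dynamics. They showed that the rank of the optimal policy covariance at time $k$ is the number of eigenvalues of a matrix $\Xi_k$ that exceed one. The optimal policy can thus be fully stochastic at low temperature, stochastic on a subspace at intermediate temperature, and deterministic at high temperature. Fox and Tishby \cite{fox} described related changes of rank in a stationary problem.

In RL, policy stochasticity matters because it generates the data from which the system is learned. The effect of learning from data is left open in \cite{ek}. The basic question is whether the stochasticity that survives the optimization of the prior is enough for learning, and how much is lost when it is not.

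Two lines of work suggest opposite answers. With a \emph{fixed} prior, KL-regularized bandits and RL admit regret that is polylogarithmic in the number of rounds \cite{zhao,ji}. Without regularization, learning a linear-quadratic regulator has square-root regret \cite{as,sf}, because the optimal controller does not excite all relevant directions \cite{zs}. Recently, Liu related the boundary between logarithmic and square-root regret to the identifiability of the controller \cite{liu1} and obtained rational regret exponents on fixed parameter sets \cite{liu2}. None of these results covers an optimized prior. In that case the planning problem is nonconvex, and its solution can reach the boundary of the positive semidefinite cone or jump as the system varies.

This paper answers the question for every instance of the MIOCP of \cite{ek}. Theorem~\ref{thm:exp} gives the exponent of the local minimax regret over $N$ episodes, with no controllability, uniqueness or genericity assumption. Theorem~\ref{thm:rates} gives the following explicit rates, where $m$ is the input dimension.
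\begin{center}
\begin{tabular}{lll}
\hline
Optimal solution & Every learner & Algorithm \ref{alg}\\
\hline
unique, nondegenerate, every $\Xi_k-I$ definite & & $O(\log^2N)$\\
any other case & $\Omega(N^{1/3})$ & $O(\sqrt N\log N)$\\
\quad $m=1$, nondegenerate transition & $\Omega(N^{1/3})$ & $O(N^{1/3}\log^{4/3}N)$\\
\quad $m\ge2$, some $\Xi_k-I$ not definite & $\Omega(\sqrt N)$ & $O(\sqrt N\log N)$\\
\quad not unique & $\Omega(\sqrt N)$ & $O(\sqrt N\log N)$\\
\hline
\end{tabular}
\end{center}
In particular, no exponent lies strictly between $0$ and $1/3$. Theorem~\ref{thm:temp} follows a given system as the temperature rises. If the unregularized feedback gains have full row rank, learning is first easy, then hard, and then easy again.

The algorithm uses optimism as in \cite{as}. The lower bounds perturb the system in directions that the optimal policy cannot detect, as in \cite{sf,zs}, and express a rate through a modulus of continuity, in the spirit of \cite{dl}. The main new step is a matching pair of inequalities, Proposition~\ref{prop:mod} and Lemma~\ref{lem:opt}. Both involve the same distance between priors and remain valid when a covariance matrix vanishes.

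\paragraph*{Organization}
Section~\ref{sec:prob} states the learning problem, and Section~\ref{sec:known} collects facts about known dynamics. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:alg} analyzes the algorithm. Section~\ref{sec:main} combines them into the main theorems. Section~\ref{sec:concl} discusses what remains open. Proofs are in the appendices.

\paragraph*{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $|X|$ for the determinant, and $\|a\|_X=(a^\top Xa)^{1/2}$. The positive semidefinite part of a symmetric matrix is $X_+$. The symbols $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the known data, the nominal system and the neighborhoods under discussion, but never on $N$ or on the learner.

\section{Problem Formulation}\label{sec:prob}

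Consider the system
\[
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,\dots,T-1,
\]
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $x_0\sim\cN(0,\Sigma_{w_{-1}})$ and $w_k\sim\cN(0,\Sigma_{w_k})$ are independent with positive definite covariance matrices. The parameter $\theta=(A_k,B_k)_k$ is unknown and belongs to
\[
\Theta=\{\theta:\|A_k\|\le L,\ \|B_k\|\le L\text{ for all }k\}.
\]
All other data, including the arbitrary bound $L$, are known.

A policy $\pi$ is any sequence of Markov kernels $\pi_k(\cdot|x_k)$. Let $P_\theta^\pi$ be the law of the trajectory $(x_0,u_0,\dots,x_T)$. A prior is a sequence of distributions $\cN(0,S_k)$ with $S_k\succeq0$. We identify it with $S=(S_k)_k$ and write $\cM$ for the set of priors. The objective of \cite{ek} is
\[
J_\theta(\pi,S)=\E_\theta^\pi\Big[\sum_{k=0}^{T-1}\Big\{\tfrac12\|u_k\|^2+\tfrac12\|x_k\|_{Q_k}^2+\eps\,\KL\big[\pi_k(\cdot|x_k)\,\|\,\cN(0,S_k)\big]\Big\}+\tfrac12\|x_T\|_F^2\Big],
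\]
where $Q_k,F\succeq0$ and $\eps>0$ is the temperature. A general input weight $R_k\succ0$ reduces to this form on replacing $u_k$ by $R_k^{1/2}u_k$. Define
\begin{gather*}
J_\theta(\pi)=\inf_SJ_\theta(\pi,S),\qquad j_\theta(S)=\min_\pi J_\theta(\pi,S),\qquad v(\theta)=\min_Sj_\theta(S),\\
\Delta_\theta(\pi)=J_\theta(\pi)-v(\theta),\qquad\delta_\theta(S)=j_\theta(S)-v(\theta).
\end{gather*}
For a centered linear Gaussian policy, $J_\theta(\pi)$ is the quadratic cost plus $\eps$ times the sum over $k$ of the mutual information between $x_k$ and $u_k$.

\begin{prob}\label{prob}
In episode $i=1,\dots,N$, a learner chooses a policy $\pi^{(i)}$ measurably from the earlier trajectories and an independent random seed. It then observes a trajectory drawn from $P_\theta^{\pi^{(i)}}$. Its regret is
\[
\Reg_N(\theta)=\E_\theta\sum_{i=1}^N\Delta_\theta(\pi^{(i)}).
\]
For $\theta^*$ in the interior of $\Theta$ and a neighborhood $\cV\subset\Theta$ of $\theta^*$, determine the local minimax regret and its exponent,
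\[
\fR_N(\cV)=\inf_{\text{learners}}\ \sup_{\theta\in\cV}\Reg_N(\theta),\qquad
\gamma(\theta^*)=\inf_{\cV}\ \limsup_{N\to\infty}\frac{\log(1+\fR_N(\cV))}{\log N}.
\]
\end{prob}

\begin{rem}
Our lower bounds apply to all learners, model-based or model-free. The learner may know $\cV$ and use nonlinear policies, and each policy is charged with its best prior under the true system. Our upper bounds hold for a learner that does not know $\cV$, uses linear Gaussian policies, and is charged with the prior it announces.
\end{rem}

\section{The MIOCP with Known Dynamics}\label{sec:known}

\subsection{Optimal Policies and Priors}

We use three results of \cite{ek}.

\emph{Fixed prior} \cite[Sections 3.1 and 4, Appendix A]{ek}. Put $\Pi_T=F$ and
\[
\Omega_k=B_kS_k(\eps I+S_k)^{-1}B_k^\top,\qquad
\Pi_k=Q_k+A_k^\top\Pi_{k+1}(I+\Omega_k\Pi_{k+1})^{-1}A_k\succeq0.
\]
After applying the Woodbury identity and the determinant lemma, the reduced objective reads
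\begin{equation}\label{eq:j}
j_\theta(S)=\frac12\sum_{k=0}^T\Tr[\Pi_k\Sigma_{w_{k-1}}]+\frac\eps2\sum_{k=0}^{T-1}\big(\log|I+S_k/\eps|+\log|I+\Omega_k\Pi_{k+1}|\big).
\end{equation}
With $\bar B_k=B_kS_k^{1/2}$ and $H_k=\eps I+S_k+\bar B_k^\top\Pi_{k+1}\bar B_k$, the minimizing policy $\pi^{\theta,S}$ is
\begin{equation}\label{eq:pol}
u_k=S_k^{1/2}y_k,\qquad y_k\sim\cN\big(-H_k^{-1}\bar B_k^\top\Pi_{k+1}A_kx_k,\ \eps H_k^{-1}\big).
\end{equation}
Summing the one-step Bellman identities gives, whenever the left-hand side is finite,
\begin{equation}\label{eq:pd}
J_\theta(\pi,S)=j_\theta(S)+\eps\,\KL\big[P_\theta^\pi\,\|\,P_\theta^{\pi^{\theta,S}}\big].
\end{equation}

\emph{Fixed policy} \cite[Section 3.2, Appendix B]{ek}. Let $U=U(\theta,S)\in\cM$ collect the covariance matrices of the inputs under $\theta$ and $\pi^{\theta,S}$. Write $\KL[U\|S']=\sum_k\KL[\cN(0,U_k)\|\cN(0,S_k')]$. Then
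\begin{equation}\label{eq:prior}
J_\theta(\pi^{\theta,S},S')=J_\theta(\pi^{\theta,S},U)+\eps\,\KL[U\|S'],\qquad S'\in\cM.
\end{equation}

\emph{Optimal solutions} \cite[Sections 4.1 and 4.2]{ek}. Let $\Sigma_{x_k}$ be the state covariance under $\pi^{\theta,S}$, and define
\[
\Gamma_k=\eps(I+B_k^\top\Pi_{k+1}B_k)^{-1},\qquad
\Xi_k=\eps^{-2}\,\Gamma_k^{1/2}B_k^\top\Pi_{k+1}A_k\Sigma_{x_k}A_k^\top\Pi_{k+1}B_k\Gamma_k^{1/2}.
\]
The gradient of $j_\theta$ with respect to $S_k$ is
\begin{equation}\label{eq:grad}
G_k=\frac\eps2(\Gamma_k+S_k)^{-1}\big(S_k+\Gamma_k-\Gamma_k^{1/2}\Xi_k\Gamma_k^{1/2}\big)(\Gamma_k+S_k)^{-1}.
\end{equation}
An optimal prior exists, and every optimal prior satisfies
\begin{equation}\label{eq:kkt}
G_k\succeq0,\qquad G_kS_k=0,\qquad S_k=\Gamma_k^{1/2}(\Xi_k-I)_+\Gamma_k^{1/2}.
\end{equation}
Hence each time step is of exactly one of the following types.

\begin{defn}
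At an optimal prior, step $k$ is
\begin{itemize}
\item \emph{active} if $\Xi_k\succ I$, that is, $S_k\succ0$;
\item \emph{frozen} if $\Xi_k\prec I$, that is, $S_k=0$ and $G_k\succ0$;
\item \emph{critical} if $\lambda_{\max}(\Xi_k)=1$, that is, $S_k=0$ and $G_k$ is singular;
\item \emph{intermediate} if $\lambda_{\max}(\Xi_k)>1\ge\lambda_{\min}(\Xi_k)$, that is, $0<\operatorname{rank}S_k<m$.
\end{itemize}
\end{defn}

By \eqref{eq:j}, $j$ is smooth in $(\theta,S,\eps)$, including on the boundary of $\cM$. Moreover, $j_\theta(S)\ge\frac\eps2\log|I+S_k/\eps|$ and $v(\theta)\le j_\theta(0)$. Thus $v$ is continuous, and the priors with $\delta_\theta(S)\le1$ for some $\theta\in\Theta$ form a bounded set. If $\theta_l\to\theta$ and $\delta_{\theta_l}(S^l)\to0$, every cluster point of $S^l$ is therefore optimal for $\theta$. The same holds when $\eps$ varies. We refer to this fact as \emph{compactness}.

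\subsection{Sensitivity to the Dynamics}

A prior $S$ is sensitive to the dynamics only through the pseudometric
\[
d_S(\theta,\theta')^2=\sum_k\big(\|A_k'-A_k\|^2+\|(B_k'-B_k)S_k^{1/2}\|^2\big).
\]
The next lemma makes this precise. It is proved in Appendix~\ref{app:sens}.

\begin{lem}\label{lem:sens}
The following hold uniformly for $\theta,\theta'\in\Theta$ and bounded $S$, with $\eta=d_S(\theta,\theta')$.
\begin{enumerate}
\item[(a)] There are smooth matrix functions $X_k$ and $Y_k$ of $(\theta,S)$ such that
\[
j_{\theta'}(S)-j_\theta(S)=\sum_k\big(\langle X_k,A_k'-A_k\rangle+\langle Y_k,(B_k'-B_k)S_k\rangle\big)+O(\eta^2).
\]
In particular, $|j_{\theta'}(S)-j_\theta(S)|\le C\eta$.
\item[(b)] $J_\theta(\pi^{\theta',S},S)\le j_\theta(S)+C\eta^2$.
\item[(c)] Under $\theta$ and $\pi^{\theta',S}$, the vector $(x_k,u_k)$ is centered Gaussian with covariance between $c\operatorname{diag}(I,S_k)$ and $CI$. In particular, $U_k(\theta,S)\succeq cS_k$.
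\item[(d)] If $\delta=\delta_\theta(S)\le c$, then $(1-C\sqrt\delta)S_k\preceq U_k(\theta,S)\preceq(1+C\sqrt\delta)S_k$.
\end{enumerate}
\end{lem}

We also use a symmetry. Fix a set $\cK$ of time steps and put $S_\cK=\sum_{k\in\cK}S_k$. For an invertible $m\times m$ matrix $M$, let $\theta M$ be the system with $B_k$ replaced by $B_kM$ for $k\in\cK$. Let $M\pi$ be the policy that multiplies the inputs of $\pi$ by $M$ at these steps. The pairs $(\theta M,\pi)$ and $(\theta,M\pi)$ generate the same states, and the class of priors is invariant under $M$. For policies of finite cost, it follows that
\begin{equation}\label{eq:gauge}
J_{\theta M}(\pi)=J_\theta(M\pi)+\frac12\sum_{k\in\cK}\E_{\theta M}^\pi\big[\|u_k\|^2-\|Mu_k\|^2\big].
\end{equation}
For a unit vector $a$ and $|h|\le1/2$, put $\theta^h=\theta(I-haa^\top)$, and call $e_\theta(\pi)=\sum_{k\in\cK}\E_\theta^\pi(a^\top u_k)^2$ the \emph{energy} of $\pi$ along $a$. Then \eqref{eq:gauge} yields
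\begin{align}
v(\theta^h)&\le J_\theta(\pi)+(h+Ch^2)\,e_\theta(\pi),\label{eq:g1}\\
J_{\theta^h}(\pi)&\ge v(\theta)+\tfrac h2\,e_{\theta^h}(\pi)\qquad\text{if }h\ge0.\label{eq:g2}
\end{align}

\section{Lower Bounds on the Regret}\label{sec:lower}

We first reduce a lower bound over all policies to a statement about the finite-dimensional function $j$. See Appendix~\ref{app:two} for the proof.

\begin{lem}\label{lem:two}
There is $c>0$, depending only on $\eps$ and $T$, with the following property. Suppose that $0<g\le1$, $0<\kappa\le c$, and
\begin{align}
\delta_\theta(S)+\delta_{\theta'}(S)&\ge g&&\text{for all }S\in\cM,\label{eq:sep}\\
\KL[P_\theta^\pi\|P_{\theta'}^\pi]&\le\kappa\,(g+\Delta_\theta(\pi))&&\text{for all }\pi.\label{eq:info}
\end{align}
Then every learner satisfies $\Reg_N(\theta)+\Reg_N(\theta')\ge c\min(Ng,1/\kappa)$.
\end{lem}

There are two obstructions to fast learning. The first is a nearly optimal prior that is far from an optimal one. The relevant distance compares standard deviations:
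\[
D(S,S')=\max_k\max_{\|a\|=1}\big|\,\|a\|_{S_k}-\|a\|_{S_k'}\big|.
\]
On bounded sets, $D(S,S')^2\le\|S-S'\|\le C\,D(S,S')$.

\begin{prop}\label{prop:mod}
Let $\cV_0$ be a compact subset of the interior of $\cV$. There is $c>0$ such that the following holds. Let $\theta\in\cV_0$, let $S^*$ be optimal for $\theta$, and let $\delta=\delta_\theta(S)\le1$. If $D=|\,\|a\|_{S_\cK}-\|a\|_{S^*_\cK}|>0$ for some $\cK$ and unit vector $a$, then for all $N$,
\[
\fR_N(\cV)\ge c\min\big(D\sqrt N,\ D^2/\delta\big)-1.
\]
In particular, this holds with $D=D(S,S^*)$ when $S\ne S^*$.
\end{prop}

The second obstruction is an optimal policy confined to a subspace. The best subspace depends on how $B_k$ acts outside it, and the policy collects no data about that action.

\begin{prop}\label{prop:int}
Suppose that some optimal prior $S^*$ for $\theta^*$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $0<\operatorname{rank}S^*_\cK<m$ for some $\cK$;
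\item[(b)] $m\ge2$ and some step is critical.
\end{enumerate}
Then $\fR_N(\cV)\ge c\sqrt N$ for every neighborhood $\cV$ of $\theta^*$ and all large $N$.
\end{prop}

These propositions are proved in Appendices~\ref{app:mod} and \ref{app:int}.

\begin{rem}
The proofs of Propositions~\ref{prop:mod} and \ref{prop:int}(a) only use alternatives of the form $\theta M$. Suppose that the system and the input weight are time-invariant, and take $\cK=\{0,\dots,T-1\}$. The alternatives are then time-invariant too, so both bounds apply to a learner who knows that the system is time-invariant.
\end{rem}

\section{An Optimistic Algorithm}\label{sec:alg}

Let $N\ge3$ and $\beta=\beta_0\log N$, where $\beta_0$ is a sufficiently large constant determined by the known data.

\begin{alg}\label{alg}
In episode $i$, do the following.
\begin{description}
\item[Step 1] For each $k$, compute $[\hat A_k\ \hat B_k]$ by ridge regression of $x_{k+1}$ on $(x_k,u_k)$ over the earlier episodes, with ridge parameter $\log N$.
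\item[Step 2] Put $W_{k,i}=I+\sum_{l<i}S_k^{(l)}$ and
\[
\mathcal C_i=\big\{\theta'\in\Theta:\ i\|A_k'-\hat A_k\|^2\le\beta,\ \ \|(B_k'-\hat B_k)W_{k,i}^{1/2}\|^2\le\beta\ \text{ for all }k\big\}.
\]
If this set is empty, replace it by $\Theta$.
\item[Step 3] Choose $(\theta^{(i)},S^{(i)})$ to minimize $j_{\theta'}(S)$ over $\mathcal C_i\times\cM$, and apply $\pi^{\theta^{(i)},S^{(i)}}$.
\end{description}
\end{alg}

The estimation error is summable in the pseudometric of the priors actually used. See Appendix~\ref{app:conf} for the proof.

\begin{lem}\label{lem:conf}
For every $\theta\in\Theta$, with probability at least $1-C/N$, we have $\theta\in\mathcal C_i$ for all $i\le N$, and $\eta_i=d_{S^{(i)}}(\theta,\theta^{(i)})$ satisfies $\sum_{i\le N}\eta_i^2\le C\log^2N$. This remains true for any other adapted choice of $\theta^{(i)}\in\mathcal C_i$ and uniformly bounded $S^{(i)}$.
\end{lem}

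\begin{rem}\label{rem:fixed}
Suppose that the prior is fixed to any $S\in\cM$ and that regret is measured by $J_\theta(\pi,S)-j_\theta(S)$. Lemmas~\ref{lem:sens}(b) and \ref{lem:conf} then give regret $O(\log^2N)$ for every system and temperature. All polynomial rates in this paper are therefore caused by optimizing the prior.
\end{rem}

The set $\mathcal C_i$ is a product over the blocks $A_k$ and $B_k$. Accordingly, call $(\tilde\theta,\tilde S)$ \emph{optimistic for $\theta$} if $j_{\tilde\theta}(\tilde S)\le v(\bar\theta)$ for every $\bar\theta$ each of whose blocks is taken from $\theta$ or from $\tilde\theta$. Step 3 produces such a pair whenever $\theta\in\mathcal C_i$. The following counterpart of Proposition~\ref{prop:mod} is proved in Appendix~\ref{app:opt}.

\begin{lem}\label{lem:opt}
Let $\theta,\tilde\theta\in\Theta$, let $(\tilde\theta,\tilde S)$ be optimistic for $\theta$, and put $\eta=d_{\tilde S}(\theta,\tilde\theta)$. Then $\delta_\theta(\tilde S)\le C\eta$. If an optimal prior $S^*$ for $\theta$ satisfies
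\begin{equation}\label{eq:cond}
\lambda_{\min}(S_k^*)\ge c_0\lambda_{\max}(S_k^*)\quad\text{for all }k,
\end{equation}
then, with $C$ depending on $c_0>0$,
\[
\delta_\theta(\tilde S)\le C\eta\,\big(D(\tilde S,S^*)+\eta\big).
\]
\end{lem}

Condition \eqref{eq:cond} allows $S_k^*=0$, and it always holds when $m=1$.

\section{Properties of the Minimax Regret}\label{sec:main}

\subsection{Characterization}

\begin{defn}
The \emph{growth exponent} $p(\theta^*)\in[2,\infty]$ is the infimum of those $p\ge2$ for which there are a neighborhood $\cV$ of $\theta^*$ and $c>0$ such that
\begin{equation}\label{eq:growth}
\delta_\theta(S)\ge c\,D(S,S^*)^p
\end{equation}
whenever $\theta\in\cV$, $S^*$ is optimal for $\theta$, and $\delta_\theta(S)\le1$.
\end{defn}

The growth exponent is a property of the explicit function \eqref{eq:j} and involves no learning. The next theorem shows that the two obstructions of Section~\ref{sec:lower} are the only ones. Consider the condition
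\begin{equation}\tag{I}\label{eq:I}
m\ge2,\text{ and some optimal prior for $\theta^*$ has an intermediate or critical step.}
\end{equation}

\begin{thm}\label{thm:exp}
For every $\theta^*$ and every $\eps>0$,
\[
\gamma(\theta^*)=\begin{cases}\dfrac12&\text{if \eqref{eq:I} holds or }p(\theta^*)=\infty,\\[2mm]
\dfrac{p(\theta^*)-2}{2p(\theta^*)-2}&\text{otherwise.}\end{cases}
\]
Algorithm~\ref{alg} attains this exponent: for every $\gamma'>\gamma(\theta^*)$, its regret is $O(N^{\gamma'})$ uniformly on a neighborhood of $\theta^*$.
\end{thm}

In the main cases, the exponent can be read off from the optimal solution at $\theta^*$ alone.

\begin{defn}
Suppose that $\theta^*$ has a unique optimal prior, that no step is intermediate, and that the Hessian of $j_{\theta^*}$ at this prior, with respect to the blocks $S_k$ of the steps that are not frozen, is positive definite. (The last requirement is void if all steps are frozen.) Then $\theta^*$ is \emph{regular} if no step is critical, and \emph{marginal} if $m=1$ and some step is critical.
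\end{defn}

\begin{thm}\label{thm:rates}
The regret of Algorithm~\ref{alg} is at most $C\sqrt N\log N$ on $\Theta$. In addition, the following hold for all large $N$.
\begin{enumerate}
\item[(a)] If $\theta^*$ is regular, its regret is at most $C\log^2N$ on a neighborhood of $\theta^*$.
\item[(b)] If $\theta^*$ is marginal, its regret is at most $CN^{1/3}\log^{4/3}N$ on a neighborhood of $\theta^*$.
\item[(c)] If $\theta^*$ is not regular, then $\fR_N(\cV)\ge cN^{1/3}$ for every neighborhood $\cV$.
\item[(d)] If \eqref{eq:I} holds or the optimal prior is not unique, then $\fR_N(\cV)\ge c\sqrt N$ for every neighborhood $\cV$.
\end{enumerate}
Hence $\gamma(\theta^*)\in\{0\}\cup[1/3,1/2]$, and $\gamma(\theta^*)=0$ if and only if $\theta^*$ is regular.
\end{thm}

Both theorems are proved in Appendix~\ref{app:main}. The exponent $1/3$ has a simple interpretation. At distance $h$ from a transition, the optimal input variance is of order $h$ and saves order $h^2$ per episode. Detecting a change of size $h$ in $B_k$ with this variance takes order $h^{-3}$ episodes. The hardest case is therefore $h=N^{-1/3}$, where the regret is $Nh^2=N^{1/3}$.

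For almost every system, the ranks found in \cite{ek} decide the rate on their own. See Appendix~\ref{app:gen} for the proof.

\begin{cor}\label{cor:gen}
Fix $\eps>0$. Lebesgue almost every $\theta^*$ has a unique optimal prior and satisfies the following alternative. If each $S_k^*$ is positive definite or zero, then $\gamma(\theta^*)=0$. Otherwise $\gamma(\theta^*)=1/2$.
\end{cor}

\subsection{Relation with the Temperature Parameter}

Now fix $\theta^*$ and vary $\eps$. Let $v_0$ be the optimal cost of the unregularized linear-quadratic-Gaussian (LQG) problem, attained by $u_k=-K_kx_k$. We say that the system \emph{benefits from feedback} if $v_0$ is smaller than the cost $j_{\theta^*}(0)$ of the zero input. The following theorem is proved in Appendix~\ref{app:temp}.

\begin{thm}\label{thm:temp}
Suppose that the system benefits from feedback. There is $\eps_c\in(0,\infty)$ such that $S=0$ is optimal exactly when $\eps\ge\eps_c$, and the following hold.
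\begin{enumerate}
\item[(a)] For every $\eps>\eps_c$, we have $\gamma=0$.
\item[(b)] At $\eps=\eps_c$, we have $\gamma\ge1/3$, and $\gamma=1/2$ if $m\ge2$.
\item[(c)] Suppose that $S=0$ is the only optimal prior at $\eps_c$. If $m=1$ and exactly one step is critical, then $\gamma=1/3$ at $\eps_c$. If $m\ge2$ and no $\Xi_k$ equals $I$ at $\eps_c$, then $\gamma=1/2$ on an interval $(\eps',\eps_c]$ with $\eps'<\eps_c$.
\item[(d)] If every $K_k$ has full row rank, then $\gamma=0$ for all sufficiently small $\eps>0$.
\end{enumerate}
\end{thm}

Raising the temperature can thus move a problem from polylogarithmic regret to the square-root regret of unregularized control. By Remark~\ref{rem:fixed}, this has no counterpart with a fixed prior.

\subsection{Example}

Let $T=1$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $\eps\Xi_0$ depend neither on $\eps$ nor on $S$. Assume $\lambda_1>0$. By \eqref{eq:kkt}, the optimal prior is unique. If the step is active, \eqref{eq:grad} shows that the Hessian is $Z\mapsto\frac\eps2(\Gamma_0+S_0)^{-1}Z(\Gamma_0+S_0)^{-1}$, which is positive definite. The same formula holds at a critical step when $m=1$. Theorem~\ref{thm:rates} therefore gives
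\[
\gamma=\begin{cases}1/2&\text{if }m\ge2\text{ and }\lambda_m\le\eps\le\lambda_1,\\
1/3&\text{if }m=1\text{ and }\eps=\lambda_1,\\
0&\text{otherwise.}\end{cases}
\]

\section{Conclusion}\label{sec:concl}

We determined the local minimax regret exponent of the MIOCP for every linear system and every temperature. Optimizing the prior preserves polylogarithmic regret exactly at regular systems. Elsewhere it costs at least order $N^{1/3}$, and throughout the intermediate regime of \cite{ek} it costs order $\sqrt N$, up to a logarithmic factor.

As in \cite{ek}, the priors here are Gaussian, and we do not treat arbitrary priors. The results are statistical: Step 3 of Algorithm~\ref{alg} is a nonconvex finite-dimensional problem, and we do not claim that it can be solved efficiently. We have not optimized the logarithmic factors. We also do not know whether any system in the exceptional null set has an exponent strictly between $1/3$ and $1/2$.

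\appendix

\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}

We have $\Omega_k=\bar B_k(\eps I+S_k)^{-1}\bar B_k^\top$. For fixed $S$, the quantities $j$, $\Pi_k$ and $H_k$ are thus smooth functions of $(A_k,\bar B_k)_k$. Their derivatives are bounded on bounded sets, uniformly in bounded $S$. These coordinates are linear in $\theta$, and $\eta$ is the Euclidean distance in them.

(a) Taylor's theorem gives $j_{\theta'}(S)-j_\theta(S)=\langle\nabla_\theta j,\theta'-\theta\rangle+O(\eta^2)$. The matrix $B_k$ enters \eqref{eq:j} only through $\Omega_k$. Hence $\nabla_{B_k}j=Y_kS_k$ with $Y_k=2(\nabla_{\Omega_k}j)B_k(\eps I+S_k)^{-1}$. Take $X_k=\nabla_{A_k}j$.

(b) Compare the two conditional laws of $y_k$ in \eqref{eq:pol} given by $\theta$ and $\theta'$. Their covariance matrices lie between $cI$ and $I$, and their gains and covariance matrices differ by at most $C\eta$. Their KL divergence is therefore at most $C\eta^2(1+\|x_k\|^2)$. Passing to $u_k$ does not increase it. The state has bounded second moments, so \eqref{eq:pd} gives the claim.

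(c) The covariance of $x_k$ lies between $\Sigma_{w_{k-1}}$ and $CI$. The vector $y_k$ is a bounded linear function of $x_k$ plus independent Gaussian noise with covariance between $cI$ and $I$. Thus $(x_k,y_k)$ has covariance between $cI$ and $CI$. Now use $u_k=S_k^{1/2}y_k$.

(d) By \eqref{eq:prior} with $S'=S$, we have $\eps\,\KL[U\|S]\le\delta$. So $U_k$ and $S_k$ have the same image, and each eigenvalue $\lambda$ of $U_k$ relative to $S_k$ on this image satisfies $\lambda-1-\log\lambda\le2\delta/\eps$. For small $\delta$, this gives $|\lambda-1|\le C\sqrt\delta$. \qed

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

Let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_H^2\le\KL$. For centered Gaussian laws there is a converse with a universal constant:
\begin{equation}\label{eq:hel}
d_H(P,Q)^2\le1\quad\Longrightarrow\quad\KL[P\|Q]\le C\,d_H(P,Q)^2.
\end{equation}
Indeed, such laws are not mutually singular, so they have the same support. Let $\lambda_l$ be the relative eigenvalues of their covariance matrices. Then
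\[
\frac12\sum_l\log\frac{1+\lambda_l}{2\sqrt{\lambda_l}}=-\log\big(1-d_H^2/2\big)\le d_H^2 .
\]
All terms are nonnegative, so each $\lambda_l$ lies in a fixed compact subset of $(0,\infty)$. On that set, $\lambda-1-\log\lambda\le C\log\frac{1+\lambda}{2\sqrt\lambda}$. This proves \eqref{eq:hel}.

We first show that, for a small $c_1\in(0,1]$ and small $\kappa$,
\begin{equation}\label{eq:sep2}
\Delta_\theta(\pi)+\Delta_{\theta'}(\pi)\ge c_1g\quad\text{for every }\pi.
\end{equation}
Otherwise there are $\pi,S,S'$ with $J_\theta(\pi,S)<v(\theta)+c_1g$ and $J_{\theta'}(\pi,S')<v(\theta')+c_1g$. By \eqref{eq:pd}, \eqref{eq:info} and the triangle inequality through $P_\theta^\pi$ and $P_{\theta'}^\pi$,
\[
d_H\big(P_\theta^{\pi^{\theta,S}},P_{\theta'}^{\pi^{\theta',S'}}\big)^2\le6(c_1/\eps+\kappa)g .
\]
Put $U=U(\theta,S)$ and $U'=U(\theta',S')$. Applying \eqref{eq:hel} to the marginals of each $u_k$ gives $\eps\,\KL[U'\|U]\le C(c_1+\kappa)g$. By \eqref{eq:prior},
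\[
j_\theta(U)\le j_\theta(S),\qquad j_{\theta'}(U)\le j_{\theta'}(S')+\eps\,\KL[U'\|U].
\]
Hence $\delta_\theta(U)+\delta_{\theta'}(U)\le C(c_1+\kappa)g$. For small $c_1$ and $\kappa$ this contradicts \eqref{eq:sep}, which proves \eqref{eq:sep2}.

Now let $N'=\min(N,\lfloor1/(\kappa g)\rfloor)$ and $Z=\sum_{i\le N'}\Delta_\theta(\pi^{(i)})$. Note that $N'g\ge\frac12\min(Ng,1/\kappa)$ and that each episode contributes nonnegative regret. If $\E_\theta Z\ge N'g$, we are done. Otherwise let $\mathbb P$ and $\mathbb P'$ be the laws of the seed and the first $N'$ episodes under $\theta$ and $\theta'$. The chain rule and \eqref{eq:info} give $\KL[\mathbb P\|\mathbb P']\le2\kappa N'g\le2$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\frac12e^{-\KL[\mathbb P\|\mathbb P']}$ for every event $\mathcal A$. Take $\mathcal A=\{Z\ge c_1gN'/2\}$. On $\mathcal A^c$, \eqref{eq:sep2} gives $\sum_{i\le N'}\Delta_{\theta'}(\pi^{(i)})\ge c_1gN'/2$. The two regrets therefore sum to at least $e^{-2}c_1gN'/4$. \qed

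\section{Proof of Proposition \ref{prop:mod}}\label{app:mod}

Put
\[
\psi=\min\big(D\sqrt N,D^2/\delta\big),\qquad g=D^2/\psi=\max\big(D/\sqrt N,\delta\big).
\]
If $\psi$ is below a given constant, the claim holds by the choice of $c$. We may thus assume that $\psi$ is as large as needed. Since $D$ is bounded, $\delta\le g$ are then small.

The policies $\pi^{\theta,S}$ and $\pi^{\theta,S^*}$ both satisfy $\Delta_\theta\le g$. By Lemma~\ref{lem:sens}(d), the square root of the energy along $a$ is within $C\sqrt\delta\le D/2$ of $\|a\|_{S_\cK}$ for the first, and it equals $\|a\|_{S_\cK^*}$ for the second. Label the two energies so that $\sqrt{e_1}-\sqrt{e_2}\ge D/2$. Then $e_1-e_2\ge\sqrt{e_1}D/2\ge D^2/4$. The number $h=4g/(e_1-e_2)$ consequently satisfies
\begin{equation}\label{eq:h}
h\le16/\psi,\qquad h^2e_1\le64g/\psi,\qquad g\le he_1 .
\end{equation}
In particular $\theta^{\pm h}\in\cV$. By \eqref{eq:g1},
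\[
v(\theta^h)\le v(\theta)+g+he_2+Ch^2e_1,\qquad v(\theta^{-h})\le v(\theta)+g-he_1+Ch^2e_1 .
\]
Adding these gives
\begin{equation}\label{eq:kink}
v(\theta^h)+v(\theta^{-h})\le2v(\theta)-2g+Cg/\psi .
\end{equation}
The first of them also gives $v(\theta^h)\le v(\theta)+Che_1$. Together with \eqref{eq:g2} and \eqref{eq:h}, this shows that every policy satisfies
\begin{equation}\label{eq:energy}
h^2e_{\theta^h}(\pi)\le2h\Delta_{\theta^h}(\pi)+Ch^2e_1\le(C/\psi)\big(g+\Delta_{\theta^h}(\pi)\big).
\end{equation}

We apply Lemma~\ref{lem:two} to $(\theta^h,\theta^{-h})$. At a step in $\cK$, the means of the two transition kernels differ by $2hB_ka\,(a^\top u_k)$, and at other steps they agree. Hence $\KL[P_{\theta^h}^\pi\|P_{\theta^{-h}}^\pi]\le Ch^2e_{\theta^h}(\pi)$, and \eqref{eq:energy} gives \eqref{eq:info} with $\kappa=C/\psi$.

For \eqref{eq:sep}, it suffices to consider $S'$ with $\delta_{\theta^h}(S')\le g$. Apply \eqref{eq:energy} to $\pi^{\theta^h,S'}$ and use Lemma~\ref{lem:sens}(c) to obtain
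\[
d_{S'}(\theta,\theta^{\pm h})^2\le Ch^2a^\top S'_\cK a\le Cg/\psi .
\]
The linear terms in Lemma~\ref{lem:sens}(a) for $\theta^h$ and $\theta^{-h}$ cancel. Thus
\[
j_{\theta^h}(S')+j_{\theta^{-h}}(S')\ge2j_\theta(S')-Cg/\psi\ge2v(\theta)-Cg/\psi .
\]
Subtracting \eqref{eq:kink} proves \eqref{eq:sep} for large $\psi$. Since $Ng\ge D\sqrt N\ge\psi$, Lemma~\ref{lem:two} gives $\fR_N(\cV)\ge c\psi$. \qed

\section{Proof of Proposition \ref{prop:int}}\label{app:int}

Both parts start by making an unused input direction strictly wasteful. Let $a$ be a unit vector with $S_\cK^*a=0$. Fix $\tau>0$ so small that $\theta^\circ=\theta^*(I-\tau aa^\top)$ lies in the interior of $\cV$. Since $d_{S^*}(\theta^*,\theta^\circ)=0$, we have $j_{\theta^\circ}(S^*)=v(\theta^*)$. By \eqref{eq:g2}, $v(\theta^\circ)=v(\theta^*)$, so $S^*$ is optimal for $\theta^\circ$. The same inequality and Lemma~\ref{lem:sens}(c) give
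\begin{equation}\label{eq:margin}
\Delta_{\theta^\circ}(\pi)\ge\tfrac\tau2e_{\theta^\circ}(\pi)\ \text{ for all }\pi,\qquad
\delta_{\theta^\circ}(S)\ge c\,a^\top S_\cK a\ \text{ if }\delta_{\theta^\circ}(S)\le1 .
\end{equation}

(a) Choose a unit vector $b\perp a$ with $b^\top S_\cK^*b>0$. For small $h>0$, put $\theta'=\theta^\circ(I+hba^\top)$. We show that tilting the input subspace is profitable under $\theta'$. Let $S^t$ be obtained from $S^*$ by replacing $S_k^*$ with $(I+tab^\top)S_k^*(I+tba^\top)$ for $k\in\cK$. The smooth function $t\mapsto j_{\theta^\circ}(S^t)$ has a minimum at $t=0$, so $j_{\theta^\circ}(S^t)\le v(\theta^\circ)+Ct^2$.

Under $\theta^\circ$ and $\pi^{\theta^\circ,S^t}$, we have $a^\top u_k=t\,b^\top u_k$ almost surely for $k\in\cK$. Also $q=\sum_{k\in\cK}\E(b^\top u_k)^2\ge c$ by Lemma~\ref{lem:sens}(c). Apply \eqref{eq:gauge} to the policy $(I-hba^\top)\pi^{\theta^\circ,S^t}$, noting that $I-hba^\top$ is the inverse of $I+hba^\top$. This gives
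\[
v(\theta')\le v(\theta^\circ)+Ct^2-\big(ht-h^2t^2/2\big)q .
\]
Taking $t$ to be a small multiple of $h$ yields $v(\theta')\le v(\theta^\circ)-ch^2$.

If $\delta_{\theta^\circ}(S)\le1$, then \eqref{eq:margin} gives $d_S(\theta^\circ,\theta')\le Ch\sqrt{\delta_{\theta^\circ}(S)}$. By Lemma~\ref{lem:sens}(a),
\[
\delta_{\theta'}(S)\ge ch^2-Ch\sqrt{\delta_{\theta^\circ}(S)} .
\]
So one of $\delta_{\theta^\circ}(S)$ and $\delta_{\theta'}(S)$ is at least a constant times $h^2$, and \eqref{eq:sep} holds with $g=ch^2$. Moreover,
\[
\KL[P_{\theta^\circ}^\pi\|P_{\theta'}^\pi]\le Ch^2e_{\theta^\circ}(\pi)\le Ch^2\Delta_{\theta^\circ}(\pi),
\]
so \eqref{eq:info} holds with $\kappa=Ch^2$. Lemma~\ref{lem:two} with $h=N^{-1/4}$ proves the claim.

(b) If the optimal prior is not unique, apply Proposition~\ref{prop:mod} with $\delta=0$. Assume that it is unique. Let $k$ be critical, put $\cK=\{k\}$, and choose orthonormal $a,b$ with $G_kb=0$. Define $\theta^\circ$ as above. By \eqref{eq:margin}, any optimal prior $S$ for $\theta^\circ$ has $S_ka=0$. It is then optimal for $\theta^*$ too, so $S=S^*$. Also by \eqref{eq:margin}, $a^\top G_ka>0$ at $(\theta^\circ,S^*)$.

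Let $S^s$ be $S^*$ with its $k$th block replaced by $s\,bb^\top$. Then $j_{\theta^\circ}(S^s)=j_{\theta^*}(S^s)\le v(\theta^*)+Cs^2$. For small $h>0$, put $\theta'=\theta^\circ(I+hbb^\top)$. By \eqref{eq:g1} along $b$ and Lemma~\ref{lem:sens}(c),
\[
v(\theta')\le v(\theta^*)+Cs^2-chs<v(\theta^*)
\]
for small $s>0$. Let $S'$ be optimal for $\theta'$. Then $S_k'\ne0$, since otherwise $j_{\theta'}(S')=j_{\theta^*}(S')\ge v(\theta^*)$. As $h\to0$, compactness gives $S'\to S^*$. For small $h$ we therefore have $G_k\neq0$ at $(\theta',S')$, and \eqref{eq:kkt} forces $S_k'$ to be singular. Part (a) applies to $\theta'$, which lies in the interior of $\cV$. \qed

\section{Proof of Lemma \ref{lem:conf}}\label{app:conf}

The priors chosen in Step 3 are optimal for points of $\Theta$, so they are bounded. Fix $k$. Let $z_i=(x_k,u_k)$ in episode $i$, and let $\Sigma_i$ be its covariance conditional on the earlier episodes. Put $\lambda=\log N$ and $V_i=\lambda I+\sum_{l<i}z_lz_l^\top$.

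By Lemma~\ref{lem:sens}(c), the conditional expectation $\E_i$ satisfies
\[
\E_i[\|z_i\|^2z_iz_i^\top]=(\Tr\Sigma_i)\Sigma_i+2\Sigma_i^2\preceq C\Sigma_i .
\]
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, there is a constant $t>0$ with $\E_ie^{-tz_iz_i^\top}\preceq I-t\Sigma_i/2$. Hence $\log\E_ie^{-tz_iz_i^\top}\preceq-t\Sigma_i/2$. Lieb's theorem implies $\E\,\Tr\, e^{H+X}\le\Tr\, e^{H+\log\E e^X}$ for fixed symmetric $H$ and random symmetric $X$ \cite{tropp}. Therefore
\[
\Tr\exp\Big(t\sum_{l<i}\big(\Sigma_l/2-z_lz_l^\top\big)\Big)
\]
is a nonnegative supermartingale starting at $n+m$. By the maximal inequality, with probability at least $1-1/N$, we have $V_i\succeq\frac12\sum_{l<i}\Sigma_l-C\lambda I$ for all $i$. Combining this with $V_i\succeq\lambda I\succeq I$ and Lemma~\ref{lem:sens}(c) gives
\begin{equation}\label{eq:gram}
V_i\succeq c\operatorname{diag}(iI,W_{k,i}).
\end{equation}

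Let $\omega_l$ be one coordinate of $w_k$ in episode $l$, with variance $\sigma^2$. It is Gaussian and independent of $z_l$ and the earlier episodes. The self-normalized bound \cite[Theorem 1]{aps} states that, with probability at least $1-1/N$,
\[
\Big\|\sum_{l<i}\omega_lz_l\Big\|_{V_i^{-1}}^2\le2\sigma^2\log\big(N|V_i/\lambda|^{1/2}\big)\quad\text{for all }i.
\]
Markov's inequality gives $\Tr V_N\le CN^2$ with probability at least $1-1/N$. The error of the ridge estimate is $(\sum_{l<i}w_k^{(l)}z_l^\top-\lambda[A_k\ B_k])V_i^{-1}$. On these events, we thus have
\[
\big\|[\hat A_k-A_k\ \ \hat B_k-B_k]\,V_i^{1/2}\big\|^2\le C\log N .
\]
By \eqref{eq:gram} and a union bound, $\theta\in\mathcal C_i$ for all $i\le N$ with probability at least $1-C/N$, provided that $\beta_0$ is large.

On this event, $\eta_i^2\le4\beta\sum_k\big(1/i+\Tr[W_{k,i}^{-1}S_k^{(i)}]\big)$. The traces are bounded, and $|I+X|\ge1+\Tr X$ for $X\succeq0$. Hence
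\[
\Tr[W_{k,i}^{-1}S_k^{(i)}]\le C\big(\log|W_{k,i+1}|-\log|W_{k,i}|\big).
\]
Summing over $i$ gives $\sum_i\eta_i^2\le C\beta\log N$. \qed

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}

Taking $\bar\theta=\tilde\theta$ in the definition of optimism shows that $\tilde S$ is optimal for $\tilde\theta$, and hence bounded. Taking $\bar\theta=\theta$ and using Lemma~\ref{lem:sens}(a) gives $\delta_\theta(\tilde S)\le j_\theta(\tilde S)-j_{\tilde\theta}(\tilde S)\le C\eta$.

For the second claim, put $D=D(\tilde S,S^*)$ and $Z_k=\tilde B_k-B_k$, and let
\[
\mathcal I=\big\{k:\ \lambda_{\min}(S_k^*)^{1/2}\le2D\big\}.
\]
If $k\in\mathcal I$, then \eqref{eq:cond} gives $\lambda_{\max}(\tilde S_k)^{1/2}\le\lambda_{\max}(S_k^*)^{1/2}+D\le CD$. Therefore
\begin{equation}\label{eq:o1}
\|Z_k\tilde S_k\|\le C\eta D,\qquad k\in\mathcal I .
\end{equation}
If $k\notin\mathcal I$, put $s=\lambda_{\max}(S_k^*)$. For every unit vector $a$, we have $|\,\|a\|_{\tilde S_k}-\|a\|_{S_k^*}|\le D\le\frac12\|a\|_{S_k^*}$. It follows that $\tilde S_k\succeq S_k^*/4\succeq csI$ and $\|\tilde S_k-S_k^*\|\le CD\sqrt s$. The first relation gives $\|Z_k\|\sqrt s\le C\eta$, so
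\begin{equation}\label{eq:o2}
\|Z_k(S_k^*-\tilde S_k)\|\le C\eta D,\qquad k\notin\mathcal I .
\end{equation}

Let $\bar\theta$ be $\tilde\theta$ with $\tilde B_k$ replaced by $B_k$ for $k\in\mathcal I$. Since $S_k^*\preceq4\tilde S_k$ for $k\notin\mathcal I$, we have $d_{S^*}(\theta,\bar\theta)\le2\eta$. Optimism gives $j_{\tilde\theta}(\tilde S)\le j_{\bar\theta}(S^*)$, that is,
\[
\delta_\theta(\tilde S)\le\big[j_{\bar\theta}(S^*)-j_\theta(S^*)\big]-\big[j_{\tilde\theta}(\tilde S)-j_\theta(\tilde S)\big].
\]
Expand both brackets by Lemma~\ref{lem:sens}(a). Let a star and a tilde on $X_k,Y_k$ denote evaluation at $(\theta,S^*)$ and $(\theta,\tilde S)$. Up to $O(\eta^2)$, the right-hand side is
\[
\sum_k\langle X_k^*-\tilde X_k,\tilde A_k-A_k\rangle-\sum_{k\in\mathcal I}\langle\tilde Y_k,Z_k\tilde S_k\rangle
+\sum_{k\notin\mathcal I}\Big(\langle Y_k^*,Z_k(S_k^*-\tilde S_k)\rangle+\langle Y_k^*-\tilde Y_k,Z_k\tilde S_k\rangle\Big).
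\]
By smoothness, $\|X_k^*-\tilde X_k\|+\|Y_k^*-\tilde Y_k\|\le C\|S^*-\tilde S\|\le CD$. Together with \eqref{eq:o1}, \eqref{eq:o2} and $\|Z_k\tilde S_k\|\le C\eta$, this bounds every term by $C\eta D$. \qed

\section{Proof of Theorems \ref{thm:exp} and \ref{thm:rates}}\label{app:main}

\emph{Upper bounds.} The regret of Algorithm~\ref{alg} in one episode is bounded, so the failure event in Lemma~\ref{lem:conf} contributes $O(1)$. Outside that event, Lemma~\ref{lem:sens}(b) bounds the regret in episode $i$ by $\delta_i+C\eta_i^2$, where $\delta_i=\delta_\theta(S^{(i)})$. The $\eta_i$ are bounded, and $\delta_i\le C\eta_i$ by Lemma~\ref{lem:opt}. The Cauchy--Schwarz inequality gives the bound $C\sqrt N\log N$.

Suppose that \eqref{eq:I} fails. We claim that \eqref{eq:cond} holds with one $c_0$ for all optimal priors of all $\theta$ near $\theta^*$. This is trivial if $m=1$. If $m\ge2$ and the claim fails, compactness gives a step $k$ and optimal priors $S^l$ for systems $\theta_l\to\theta^*$ such that $S^l$ converges to an optimal prior for $\theta^*$, $S_k^l\neq0$, and $\lambda_{\min}(S_k^l)/\lambda_{\max}(S_k^l)\to0$. Step $k$ cannot be active in the limit, so it is frozen. But then $G_k\succ0$ for large $l$, and \eqref{eq:kkt} gives $S_k^l=0$, a contradiction.

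Suppose in addition that \eqref{eq:growth} holds with exponent $p$. If $\delta_i\le1$, Lemma~\ref{lem:opt} gives $\delta_i\le C\eta_i(\delta_i^{1/p}+\eta_i)$, and hence $\delta_i\le C\eta_i^{p/(p-1)}$. If $\delta_i>1$, the same bound follows from $\delta_i\le C\eta_i$. By H\"older's inequality and Lemma~\ref{lem:conf},
\begin{equation}\label{eq:up}
\Reg_N(\theta)\le CN^{\frac{p-2}{2p-2}}(\log N)^{\frac p{p-1}}
\end{equation}
on a neighborhood of $\theta^*$. This proves the upper bounds in Theorem~\ref{thm:exp}.

\emph{Lower bounds in Theorem \ref{thm:exp}.} Under \eqref{eq:I}, use Proposition~\ref{prop:int}. Otherwise, there is nothing to prove if $p(\theta^*)=2$, so let $2<p<p(\theta^*)$. Given $\cV$, choose a compact neighborhood $\cV_0$ of $\theta^*$ in its interior. Since \eqref{eq:growth} fails on $\cV_0$, for every $l\ge1$ there are $\theta\in\cV_0$, $S$ and an optimal $S^*$ with $\delta_\theta(S)\le1$ and $\delta_\theta(S)<t_l^p$, where $t_l=D(S,S^*)/l$. Note that $t_l\to0$. For $N_l=\lceil t_l^{2-2p}\rceil$, Proposition~\ref{prop:mod} gives
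\[
1+\fR_{N_l}(\cV)\ge c\,t_l^{2-p}\ge cN_l^{\frac{p-2}{2p-2}}.
\]
Letting $p\uparrow p(\theta^*)$ completes the proof of Theorem~\ref{thm:exp}.

\emph{Theorem \ref{thm:rates}(a) and (b).} Condition \eqref{eq:I} fails in both cases. By \eqref{eq:up}, it suffices to prove \eqref{eq:growth} with $p=2$ and $p=4$, respectively. Let $S^\circ$ be the optimal prior for $\theta^*$, and let $\mathcal F$ be its set of frozen steps. Choose a small convex neighborhood $\mathcal U$ of $S^\circ$ in $\cM$. For $\theta$ near $\theta^*$, continuity and Young's inequality give, throughout $\mathcal U$,
\[
G_k\succeq cI\quad(k\in\mathcal F),\qquad
\nabla_S^2j_\theta[Z,Z]\ge c\sum_{k\notin\mathcal F}\|Z_k\|^2-C\sum_{k\in\mathcal F}\|Z_k\|^2 .
\]
By uniqueness and compactness, $\delta_\theta\ge c$ outside $\mathcal U$ for $\theta$ near $\theta^*$, so \eqref{eq:growth} holds there. In particular, every optimal $S^*$ for $\theta$ lies in $\mathcal U$, and \eqref{eq:kkt} gives $S_k^*=0$ for $k\in\mathcal F$. Also $\langle G_k,S_k-S_k^*\rangle\ge0$ at $S^*$ for every $k$. If $\mathcal U$ is small enough, Taylor's theorem at $S^*$ therefore yields
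\[
\delta_\theta(S)\ge c\sum_{k\in\mathcal F}\Tr S_k+c\sum_{k\notin\mathcal F}\|S_k-S_k^*\|^2,\qquad S\in\mathcal U .
\]
Let $D_k$ be the contribution of step $k$ to $D(S,S^*)$. At a frozen step, $D_k^2\le\Tr S_k$. At an active step, $D_k^2\le C\|S_k-S_k^*\|^2$. At a critical step, $D_k^4\le\|S_k-S_k^*\|^2$. This gives the two required exponents.

\emph{Theorem \ref{thm:rates}(d).} Use Proposition~\ref{prop:int} under \eqref{eq:I}, and Proposition~\ref{prop:mod} with $\delta=0$ if there are two optimal priors.

\emph{Theorem \ref{thm:rates}(c).} By (d), we may assume that the optimal prior $S^*$ is unique and has no intermediate step. There are two cases. If step $k$ is critical, choose a unit vector $b$ with $G_kb=0$, and let $S^t$ be $S^*$ with its $k$th block replaced by $t^2bb^\top$. Otherwise, the Hessian on the active blocks is positive semidefinite and singular. Let $Z\neq0$ be in its kernel and put $S^t=S^*+tZ$. Then $t\mapsto j_{\theta^*}(S^t)$ has a two-sided minimum at $0$ with vanishing second derivative, so its third derivative vanishes too.

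In both cases, $\delta_{\theta^*}(S^t)\le Ct^4$ and $D(S^t,S^*)\ge ct$ for small $t>0$. Proposition~\ref{prop:mod} with $t=N^{-1/6}$ gives $\fR_N(\cV)\ge cN^{1/3}$ for large $N$. \qed

\section{Proof of Corollary \ref{cor:gen}}\label{app:gen}

The function $v$ is a minimum of functions with uniformly bounded second derivatives on $\Theta$, so $v(\theta)-C\|\theta\|^2$ is concave. By Alexandrov's theorem \cite[Section 6.4]{eg}, a concave function has a second-order Taylor expansion almost everywhere. At such a point $\theta$, we have $v(\theta^h)+v(\theta^{-h})\ge2v(\theta)-Ch^2$ for small $h$, uniformly in $a$ and $\cK=\{k\}$.

Let $S^*$ be optimal, and let $\delta=\delta_\theta(S)$ be small. Apply \eqref{eq:g1} to $\pi^{\theta,S}$ and $\pi^{\theta,S^*}$ with opposite signs of $h$. For small $h>0$, this gives
\[
h\,\big|a^\top\big(U_k(\theta,S)-S_k^*\big)a\big|\le\delta+Ch^2 .
\]
Take $h=\sqrt\delta$, or let $h\downarrow0$ if $\delta=0$. With Lemma~\ref{lem:sens}(d), we obtain $\|S-S^*\|^2\le C\delta$. So the optimal prior is unique, and the Hessian on the active blocks is positive definite.

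It remains to exclude critical steps. Suppose that some optimal prior for $\theta$ has $S_k=0$, and let $\theta'$ be obtained by multiplying $B_k$ by $t\in(0,1)$. By \eqref{eq:gauge}, $v(\theta')=v(\theta)$ and $\Delta_{\theta'}(\pi)\ge\frac12(1-t^2)\E_{\theta'}^\pi\|u_k\|^2$. By Lemma~\ref{lem:sens}(c), $\delta_{\theta'}(S)\ge c\Tr S_k$ on bounded sets. Step $k$ is therefore frozen in every optimal prior for $\theta'$.

With the other blocks fixed, each open ray in the variable $B_k$ thus contains at most one point at which step $k$ can be critical. The set of these points is closed by compactness, so it is null by Fubini's theorem. Hence almost every system is regular or has an intermediate step, and Theorem~\ref{thm:rates} applies. \qed

\section{Proof of Theorem \ref{thm:temp}}\label{app:temp}

The value $v$ is continuous and nondecreasing in $\eps$. It is bounded above by $j_{\theta^*}(0)$, which does not depend on $\eps$. By \cite[Section 4.3.2]{ek}, $S=0$ is optimal for all large $\eps$. Evaluating \eqref{eq:j} at $S_k=I$ shows that $v\to v_0<j_{\theta^*}(0)$ as $\eps\to0$. This proves the existence of $\eps_c$.

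(a) For $\eps>\eps_c$, the value is the same as at $\eps_c$, so the KL term of every optimal pair vanishes. The input is then centered noise independent of the state, and the cost is at least $j_{\theta^*}(0)+\frac12\sum_k\Tr S_k$. Thus $S=0$ is the only optimal prior. At $S=0$, the matrix $\eps\Xi_k$ does not depend on $\eps$, and $\Xi_k\preceq I$ at $\eps_c$. All steps are therefore frozen for $\eps>\eps_c$, and the system is regular.

(b) Suppose that $S=0$ is the only optimal prior at $\eps_c$ and that all steps are frozen. By compactness, optimal priors at nearby temperatures have $G_k\succ0$ for all $k$, so they are zero. This contradicts the definition of $\eps_c$. Hence the optimal prior is not unique or has a critical step. Apply Theorem~\ref{thm:rates}(c) and (d).

(c) Let $m=1$, and let $k$ be the only critical step. When all other blocks vanish, $\Gamma_k$ and $\Xi_k=1$ do not depend on $S_k$. By \eqref{eq:grad}, $G_k=\frac\eps2S_k/(\Gamma_k+S_k)^2$, which has a positive derivative at $S_k=0$. The system is therefore marginal.

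Now let $m\ge2$ and $\Xi_k\ne I$ for all $k$. Then all $G_k$ are nonzero at $\eps_c$. By compactness, they remain nonzero at optimal priors for $\eps$ slightly below $\eps_c$. Such a prior is nonzero, and all its blocks are singular by \eqref{eq:kkt}. It thus has an intermediate step.

(d) Completing squares shows that the quadratic cost of any policy is at least $v_0+\frac12\sum_k\E\|u_k+K_kx_k\|^2$. Since $v\to v_0$, the last sum tends to zero along optimal policies as $\eps\to0$. By induction on $k$, their input covariance matrices converge to the LQG input covariance matrices $U_k^0$. These are positive definite because $K_k$ has full row rank. By Lemma~\ref{lem:sens}(d) with $\delta=0$, an optimal prior equals the input covariance of its policy. Hence all optimal priors converge to $U^0$.

For positive definite blocks, $\Omega_k=B_k(I+\eps S_k^{-1})^{-1}B_k^\top$. The first sum in \eqref{eq:j}, with its factor $1/2$, is then the LQG value with input weights $I+\eps S_k^{-1}$. The derivative of the LQG value with respect to the $k$th weight, at identity weights, is $U_k^0/2$. The matrices $\Omega_k$ and $\Pi_k$ are smooth in $(\eps,S)$ near $(0,U^0)$ and do not depend on $S$ at $\eps=0$. After subtracting a function of $\eps$ alone, $2j_{\theta^*}/\eps$ therefore converges in $C^2$ near $U^0$ to
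\[
\sum_k\big(\Tr[U_k^0S_k^{-1}]+\log|S_k|\big).
\]
The Hessian of this function at $U^0$ is $Z\mapsto\sum_k\Tr[((U_k^0)^{-1}Z_k)^2]$, which is positive definite. For small $\eps$, $j_{\theta^*}$ thus has a positive definite Hessian on a ball of positive definite priors that contains all optimal priors. The optimal prior is unique, all steps are active, and the system is regular. \qed

\begin{thebibliography}{99}

\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{as} Y. Abbasi-Yadkori and C. Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. In \emph{Conference on Learning Theory}, 2011.

\bibitem{cundy} C. Cundy, R. Desai, and S. Ermon. Privacy-constrained policies via mutual information regularized policy gradients. In \emph{International Conference on Artificial Intelligence and Statistics}, 2024.

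\bibitem{dl} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19(2):633--667, 1991.

\bibitem{ek} S. Enami and K. Kashima. On policy stochasticity in mutual information optimal control of linear systems. arXiv:2507.21543, revised version.

\bibitem{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{fox} R. Fox and N. Tishby. Minimum-information LQG control, Part I: Memoryless controllers. In \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1606.01946.

\bibitem{grau} J. Grau-Moya, F. Leibfried, and P. Vrancx. Soft Q-learning with mutual-information regularization. In \emph{International Conference on Learning Representations}, 2019.

\bibitem{ji} K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.

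\bibitem{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{leibfried} F. Leibfried and J. Grau-Moya. Mutual-information regularization in Markov decision processes and actor-critic learning. In \emph{Conference on Robot Learning}, 2019.

\bibitem{liu1} Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

\bibitem{liu2} Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

\bibitem{sf} M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. In \emph{International Conference on Machine Learning}, 2020. arXiv:2001.09576.

\bibitem{tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16:262--270, 2011.

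\bibitem{zhao} H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In \emph{International Conference on Machine Learning}, 2025. arXiv:2502.07460.

\bibitem{zs} I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

\end{thebibliography}

\end{document}
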